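# THE MARGINAL VALUE FORMULA FOR NONSMOOTH BI-CONVEX MODELS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Summary.** Among convex programs with a nonempty bounded set of optimal solutions, we characterize those for which the marginal value formula holds on Zlobec's region of stability $Z(\theta^*)$ under every bi-convex perturbation, differentiable or not. Neither Slater's condition nor uniqueness of solutions or multipliers is assumed. Programs with real analytic data satisfy the condition, but some with infinitely differentiable data do not. Whenever the condition fails, there is a bi-convex perturbation for which the marginal value does not exist.

## 1. INTRODUCTION

We study the *bi-convex model*

$$(\mathrm P,\theta)\qquad \min_x f^0(x,\theta)\quad\text{s.t.}\quad f^k(x,\theta)\le 0,\quad k\in P=\{1,\dots,m\},$$

near a given $\theta^*$. Each $f^i:R^n\times R^p\to R$ is continuous, convex in $x$ for fixed $\theta$, and convex in $\theta$ for fixed $x$. The case $P=\emptyset$ is allowed. We write

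- $F(\theta)$ for the feasible set;
- $\tilde F(\theta)$ for the set of optimal solutions;
- $\tilde f(\theta)$ for the optimal value.

Our standing assumption is that $\tilde F(\theta^*)$ is nonempty and bounded.

Without Slater's condition, $\theta$ must in general be confined to a *region of stability* [11], [12]. Such regions are described by means of

$$P^=(\theta)=\{k\in P: f^k(\cdot,\theta)=0\text{ on }F(\theta)\},\qquad P^<(\theta)=P\setminus P^=(\theta),$$

$$F^=(\theta)=\{x: f^k(x,\theta)=0,\ k\in P^=(\theta)\}.$$

The region used in [12] is

$$Z(\theta^*)=\{\theta: F^=(\theta)=F^=(\theta^*),\ \ f^k(\cdot,\theta)\le0\text{ on }F^=(\theta^*)\text{ for }k\in P^<(\theta)\setminus P^<(\theta^*)\}.$$

For $\theta\in Z(\theta^*)$, the set $F^=(\theta^*)$ contains $F(\theta)$, and the constraints indexed by $P^=(\theta^*)$ hold throughout it. Hence $Z(\theta^*)$ is contained in

$$Y(\theta^*)=\bigl\{\theta: F(\theta)=\{x\in F^=(\theta^*): f^k(x,\theta)\le0,\ k\in P^<(\theta^*)\}\bigr\},$$

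the region on which we will work. Under Slater's condition, $Y(\theta^*)=R^p$.

Zlobec [12, Theorem 2.2] proved that the derivative of $\tilde f$ along paths in $Z(\theta^*)$ equals the $\theta$-derivative of a reduced Lagrangian. He assumed a unique saddle point, unique multipliers for nearby $\theta$, and a condition on their difference quotients ("Property $Z(\theta^*)$"). He also assumed differentiability in $\theta$, with derivatives continuous in $x$.

For smooth data and a constraint qualification, uniqueness is removed by Gol'shtein's minimax formula [5], [2, Theorem 4.24]. Bai and Ye [1] treat smooth programs under weaker qualifications. Nonsmooth dependence on $\theta$ is classical for jointly convex models [6], [10]. Without joint convexity, the formulas known to us put further conditions on the perturbed functions, such as semicontinuity of their directional derivatives (Correa and Seeger [4]) or equidifferentiability (Milgrom and Segal [9]). For Lipschitz data there are estimates of subdifferentials of $\tilde f$; see Mao and Ye [8]. A bi-convex function need not meet these conditions. Indeed, Kurka and Pokorný [7] showed that a separately convex function can lack a one-sided derivative along the diagonal.

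In the next section we determine exactly when differentiability in $\theta$ can be dropped from Zlobec's theorem, for any prescribed subset of the functions $f^i$. The criterion involves only the *unperturbed* program. When it holds, the formula is valid for all such perturbations. When it fails, one of them has no marginal value. In Section 3 we verify the criterion for analytic programs, and for programs with Hölder gradients and a matching growth rate.

## 2. THE MARGINAL VALUE FORMULA

After subtracting a constant from $f^0$ we may assume $\tilde f(\theta^*)=0$. Put

$$g_i=f^i(\cdot,\theta^*),\quad X=\tilde F(\theta^*),\quad C=F^=(\theta^*),\quad Q=P^<(\theta^*),\quad Q_0=\{0\}\cup Q.$$

Averaging feasible points gives a feasible $\hat x$ with $g_k(\hat x)<0$ for all $k\in Q$. Moreover,

$$C=\{x:g_k(x)\le0,\ k\in P^=(\theta^*)\}.$$

Indeed, if a point satisfied these inequalities and one of them strictly, a short step from $\hat x$ towards it would contradict the definition of $P^=(\theta^*)$. Thus $C$ is closed and convex.

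The reduced Lagrangian of [12] and its set of multipliers are

$$L(x,u;\theta)=\sum_{i\in Q_0}u_if^i(x,\theta),\qquad U=\{u\ge0: u_0=1,\ L(x,u;\theta^*)\ge0\text{ for all }x\in C\}.$$

We use the following form of the multiplier theorem [10, Theorem 28.2]. If a convex program with finite data is posed on a convex set, has a finite value, and has a strictly feasible point in that set, then its value is the infimum of the Lagrangian over the set for some nonnegative multipliers. So $U\neq\emptyset$, and evaluation at $\hat x$ shows that $U$ is compact. The saddle points at $\theta^*$ form the set $X\times U$, and

$$u_ig_i(x)=0\qquad(x\in X,\ u\in U,\ i\in Q_0).\tag{2.1}$$

Define the convex *residual*

$$r(x)=\max_{i\in Q_0}g_i(x).$$

On $C$ it is nonnegative and vanishes exactly on $X$. Since $X$ is compact, the sets $\{x\in C:r(x)\le s\}$ are compact and shrink to $X$ as $s\downarrow0$.

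Fix $N\subset Q_0$. It will index the functions that may be nondifferentiable in $\theta$. For $z\in X$ and $\lambda>0$ let

$$g_i^{z,\lambda}(x)=\begin{cases}g_i(z)+\dfrac{g_i(z)-g_i(z-\lambda(x-z))}{\lambda},& i\in N,\\[2mm] g_i(x),& i\in Q_0\setminus N.\end{cases}$$

For $i\in N$ this extrapolates $g_i$ to $x$ from a point on the opposite side of $z$. By convexity, $g_i^{z,\lambda}\le g_i$.

2.1. **Definition.** *The program $(\mathrm P,\theta^*)$ has Property $\mathcal R(N)$ (the reflection property) at $z\in X$ if for every $u\in U$ and $\varepsilon>0$ there are $\lambda,\delta>0$ such that*

$$\sum_{i\in Q_0}u_i\,g_i^{z,\lambda}(x)\ge-\varepsilon\,r(x)\qquad\text{for all }x\in C,\ \|x-z\|<\delta.\tag{2.2}$$

An *$N$-perturbation* of the program is a bi-convex model, with any number of parameters, such that $f^i(\cdot,\theta^*)=g_i$ for all $i$, and $f^i(x,\cdot)$ is differentiable at $\theta^*$ whenever $x\in X$ and $i\in Q_0\setminus N$. For $N=Q_0$ no differentiability is required. We denote by $L'_\theta(x,u;\theta^*;l)$ the one-sided derivative of the convex function $L(x,u;\cdot)$ at $\theta^*$ in the direction $l$, and by $\operatorname{ri}X$ the relative interior of $X$.

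2.2. **Theorem.** *Let $g_0,\dots,g_m:R^n\to R$ define a convex program whose set $X$ of optimal solutions is nonempty and bounded, and let $N\subset Q_0$. The following are equivalent.*

(i) *Property $\mathcal R(N)$ holds at some point of $\operatorname{ri}X$.*

(ii) *Property $\mathcal R(N)$ holds at every point of $\operatorname{ri}X$.*

(iii) *For every $N$-perturbation and every sequence $\theta_j\in Y(\theta^*)\setminus\{\theta^*\}$ with $\theta_j\to\theta^*$ and $(\theta_j-\theta^*)/\|\theta_j-\theta^*\|\to l$, optimal solutions exist for large $j$, and*

$$\lim_{j\to\infty}\frac{\tilde f(\theta_j)-\tilde f(\theta^*)}{\|\theta_j-\theta^*\|}=\inf_{x\in X}\ \max_{u\in U}\ L'_\theta(x,u;\theta^*;l).\tag{2.3}$$

(iv) *For every $N$-perturbation with $p=1$ and $\theta^*=0$ for which $Z(0)$ is a neighbourhood of $0$, the function $\tilde f$ has a right derivative at $0$.*

Proof. The implications (ii) ⇒ (i) and (iii) ⇒ (iv) are immediate. The rest is done in four parts. Part 1 proves (ii) ⇒ (iii). In the remaining parts we suppose that (ii) fails. Part 2 shows that (i) then fails, and Parts 3 and 4 construct a model violating (iv).

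**Part 1. The formula.** Assume (ii). Put $t_j=\|\theta_j-\theta^*\|$, $l_j=(\theta_j-\theta^*)/t_j$ and

$$\Delta^i_j(x)=\frac{f^i(x,\theta_j)-g_i(x)}{t_j}.$$

Let $q_i(x)$ be the one-sided derivative of $f^i(x,\cdot)$ at $\theta^*$ in the direction $l$, and let $\Phi(x)=\max_{u\in U}\sum u_iq_i(x)$. We must show that $\tilde f(\theta_j)/t_j\to\inf_X\Phi$.

Finite convex functions are locally Lipschitz, so $\Delta_j^i(x)\to q_i(x)$ for each $x$. For $t_j\le s$, convexity in $\theta$ gives

$$\frac{g_i(x)-f^i(x,\theta^*-sl_j)}{s}\le\Delta^i_j(x)\le\frac{f^i(x,\theta^*+sl_j)-g_i(x)}{s}.$$

Hence the $\Delta_j^i$ are uniformly bounded on bounded sets. Letting first $j\to\infty$ and then $s\downarrow0$, we also find that, whenever $w_j\to x\in X$,

$$\limsup_j\Delta_j^i(w_j)\le q_i(x)\quad(i\in N),\qquad \lim_j\Delta^i_j(w_j)=q_i(x)\quad(i\in Q_0\setminus N).\tag{2.4}$$

*Stability.* Fix $y\in\operatorname{ri}X$ and put $y_j=y+\kappa t_j(\hat x-y)$, where $\kappa>0$. For large $j$ this point lies in $[y,\hat x]\subset C$, and

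$$f^k(y_j,\theta_j)\le t_j\bigl(\kappa g_k(\hat x)+\Delta_j^k(y_j)\bigr),\qquad k\in Q.$$

Choose $\kappa$ so large that the right-hand sides are negative. Since $\theta_j\in Y(\theta^*)$, we get $y_j\in F(\theta_j)$. Also $f^0(y_j,\theta_j)\le M_1t_j$ for a constant $M_1$. Thus $y_j$ belongs to the closed convex set

$$S_j=\{x\in F(\theta_j):f^0(x,\theta_j)\le M_1t_j\}\subset C.$$

Let $B$ be a closed ball containing $X$ in its interior. On $S_j\cap B$ we have $r\le M_2t_j$ for a constant $M_2$. For large $j$ the set $S_j$ therefore misses the boundary of $B$. As it contains $y_j\to y$, it lies in $B$. Consequently there are optimal solutions $x_j\in\tilde F(\theta_j)$, and

$$r(x_j)\le M_2t_j.\tag{2.5}$$

They are bounded, their accumulation points lie in $X$, and $\tilde f(\theta_j)\to0$.

*Upper estimate.* For large $j$ we have $f^k(\hat x,\theta_j)<0$ for $k\in Q$. So there are $u^j\ge0$ with $u^j_0=1$ and $L(\cdot,u^j;\theta_j)\ge\tilde f(\theta_j)$ on $C$. Evaluation at $\hat x$ shows that the $u^j$ are bounded, and passage to the limit shows that their accumulation points lie in $U$. For $x\in X$,

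$$\tilde f(\theta_j)\le L(x,u^j;\theta_j)\le t_j\sum u^j_i\Delta_j^i(x).$$

Hence $\limsup\tilde f(\theta_j)/t_j\le\inf_X\Phi$.

*Lower estimate.* For $u\in U$ we have

$$\tilde f(\theta_j)\ge L(x_j,u;\theta_j)\ge t_j\sum u_i\Delta^i_j(x_j),$$

so $\gamma=\liminf\tilde f(\theta_j)/t_j$ is finite. Pass to a subsequence along which $\gamma$ is the limit and $x_j\to\bar x\in X$. For $0<\mu<1$ put

$$z=(1-\mu)\bar x+\mu y\in\operatorname{ri}X,\qquad z_j=(1-\mu)x_j+\mu y\in C.$$

Then $z_j\to z$, and $r(z_j)\le M_2t_j$ by (2.5).

Fix $u\in U$ and $\varepsilon>0$, and take $\lambda$ from Definition 2.1 at $z$. The reflected points $w_j=z-\lambda(z_j-z)$ tend to $z$. For $i\in N$, convexity in $x$ gives

$$\begin{aligned}f^i(z_j,\theta_j)&\ge f^i(z,\theta_j)+\frac{f^i(z,\theta_j)-f^i(w_j,\theta_j)}{\lambda}\\&=g_i^{z,\lambda}(z_j)+t_j\Bigl[\Bigl(1+\frac1\lambda\Bigr)\Delta_j^i(z)-\frac1\lambda\Delta^i_j(w_j)\Bigr].\end{aligned}$$

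The term $\Delta_j^i(w_j)$ has a negative coefficient, so the *upper* bound in (2.4) yields

$$f^i(z_j,\theta_j)\ge g_i^{z,\lambda}(z_j)+t_jq_i(z)-o(t_j).$$

For $i\in Q_0\setminus N$ the same inequality follows directly from (2.4). Summing and using (2.2), we obtain

$$L(z_j,u;\theta_j)\ge t_j\sum u_iq_i(z)-\varepsilon M_2t_j-o(t_j).$$

On the other hand, by convexity,

$$L(z_j,u;\theta_j)\le(1-\mu)\tilde f(\theta_j)+\mu t_j\sum u_i\Delta^i_j(y).$$

Divide by $t_j$, let $j\to\infty$ and then $\varepsilon\downarrow0$, and maximize over $u$. This gives

$$\inf_X\Phi\le\Phi(z)\le(1-\mu)\gamma+\mu\Phi(y).$$

Letting $\mu\downarrow0$ proves (2.3).

**Part 2. Affine minorants.** From now on suppose that Property $\mathcal R(N)$ fails at some $z\in\operatorname{ri}X$. We use the symbols $x_j,t_j$ afresh. There are $u\in U$, $\varepsilon>0$, numbers $\lambda_j\downarrow0$ and points $x_j=z+h_j\in C$ with $h_j\to0$, such that

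$$t_j:=-\sum u_ig_i^{z,\lambda_j}(x_j)>\varepsilon r(x_j)\ge0.$$

Put

$$M=1/\varepsilon,\qquad I=\{i\in Q_0:u_i>0\},\qquad J=I\cap N,\qquad d^i_j=g_i^{z,\lambda_j}(x_j).$$

Note that $0\in I$, and that $g_i=0$ on $X$ for $i\in I$, by (2.1). Local Lipschitz continuity gives $d_j^i=O(\|h_j\|)$ for $i\in I$, so $t_j\to0$.

Since $d^i_j\le r(x_j)\le Mt_j$ and $\sum_Iu_id^i_j=-t_j$, the ratios $d_j^i/t_j$, $i\in I$, are bounded. After passing to a subsequence,

$$d^i_j/t_j\to\beta_i\quad(i\in I),\qquad\sum_{i\in I}u_i\beta_i=-1.\tag{2.6}$$

We claim that for $i\in J$ there are affine functions $a_j^i$ with

$$a^i_j<g_i\ \text{ on }R^n,\qquad\sup_j\|\nabla a^i_j\|<\infty,\qquad\max_X|a^i_j|=o(t_j),\tag{2.7}$$

$$a^i_j(x_j)=\beta_it_j+o(t_j).\tag{2.8}$$

By the mean value theorem for convex functions, there are $\mu_j\in(0,\lambda_j)$ and $\sigma_j\in\partial g_i(z-\mu_jh_j)$ with $(\sigma_j,h_j)=d_j^i$. Set

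$$a_j^i(x)=g_i(z-\mu_jh_j)+(\sigma_j,\,x-z+\mu_jh_j)-t_j^2.$$

The first two assertions of (2.7) are clear. Convexity gives $g_i(z-\mu_jh_j)\ge-\mu_jg_i(x_j)$, so

$$0>a_j^i(z)\ge-\mu_jMt_j+\mu_jd_j^i-t_j^2.$$

Thus $a^i_j(z)=o(t_j)$. Since $a_j^i(x_j)=a^i_j(z)+d^i_j$, we get (2.8).

As $z\in\operatorname{ri}X$ and $X$ is bounded, there is $\kappa>0$ with $z-\kappa(x-z)\in X$ for all $x\in X$. The function $a_j^i$ is negative at these points. Hence

$$(1+1/\kappa)\,a_j^i(z)<a_j^i(x)<0\qquad(x\in X),$$

which completes the proof of (2.7).

Now let $z'\in\operatorname{ri}X$ be arbitrary. Write $z'=\mu z+(1-\mu)y$ with $y\in X$ and $0<\mu<1$, and put $x'_j=\mu x_j+(1-\mu)y$. Then $x_j'\in C$, $x'_j\to z'$ and $r(x'_j)\le\mu Mt_j$. For any fixed $\lambda>0$ and $i\in J$,

$$g_i^{z',\lambda}(x'_j)\le-\frac1\lambda a^i_j\bigl(z'-\lambda(x'_j-z')\bigr)=a^i_j(x'_j)-\Bigl(1+\frac1\lambda\Bigr)a^i_j(z')=\mu\beta_it_j+o(t_j).$$

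For $i\in I\setminus N$ we have $g_i(x_j')\le\mu g_i(x_j)=\mu\beta_it_j+o(t_j)$. By (2.6),

$$\sum u_ig_i^{z',\lambda}(x'_j)\le-\mu t_j+o(t_j).$$

So (2.2), with $1/(2M)$ in place of $\varepsilon$, fails at $z'$ for all $\lambda,\delta>0$. Therefore (i) fails.

**Part 3. Bi-convex interpolation.** The point $z$ minimizes $\sum_Iu_ig_i$ over $C$. By the subgradient optimality condition and the sum rule [10, Theorems 27.4 and 23.8], there are $\xi_i\in\partial g_i(z)$, $i\in I$, with

$$\sum_{i\in I}u_i(\xi_i,x-z)\ge0\qquad(x\in C).\tag{2.9}$$

Each $(\xi_i,x-z)$ is nonpositive on $X$, and hence zero on $X$ because $z\in\operatorname{ri}X$. For *even* $j$ and $i\in J$ we now redefine

$$a^i_j(x)=(\xi_i,x-z)-t_j^2.$$

Then (2.7) still holds for the whole sequence, and (2.8) holds along odd $j$. Put

$$\eta=\frac1{8\sum_Iu_i},\qquad c_i=\beta_i+2\eta,\qquad K=M+\max_I|\beta_i|,\qquad M'=K+\max_I|c_i|+1,$$

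$$X_j=\{x\in C:r(x)\le M't_j\}.$$

The compact sets $X_j$ contain $X$ and shrink to it.

We will select a subsequence, taking odd and even terms alternately so that relabelling preserves parity. We will also construct continuous bi-convex functions $G_i:R^n\times R\to R$, $i\in J$, such that

$$G_i(x,0)=g_i(x),\qquad G_i(x,t)\ge g_i(x)-Kt,\tag{2.10}$$

$$\bigl|G_i(x,t_j)-\max\{g_i(x)-Kt_j,\ a_j^i(x)\}\bigr|\le\eta t_j\qquad(x\in X_j).\tag{2.11}$$

The selection is made simultaneously for the finitely many $i\in J$, and we suppress this index.

Label the selected terms $1,2,\dots$ and put $t_0=\infty$. Define recursively $\pi_1(x,t)=a_1(x)$, $b_j(x)=\pi_j(x,t_j)$, and

$$\pi_j(x,t)=\Bigl(1-\frac t{t_{j-1}}\Bigr)a_j(x)+\frac t{t_{j-1}}\,b_{j-1}(x)\qquad(j\ge2).$$

Each $\pi_j$ is affine in $x$ and affine in $t$. We choose the terms so that $t_j<t_{j-1}/2$ and

(a) $\max_X|b_j|<\eta t_j$;

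(b) $|b_j-a_j|\le\eta t_j$ on $X_j$;

(c) $\pi_\nu(x,t_j)\le g(x)-Kt_j$ for $x\in X_j$ and $\nu<j$.

For $j=1$, any sufficiently late odd term will do, by (2.7). Suppose $j-1$ terms have been chosen, and let the candidate for the $j$-th term run to infinity through the terms of the required parity. By (2.7), $\max_{X_j}|a_j|\to0$. Hence

$$\max_{X_j}\frac{|b_j-a_j|}{t_j}=\max_{X_j}\frac{|b_{j-1}-a_j|}{t_{j-1}}\ \longrightarrow\ \max_X\frac{|b_{j-1}|}{t_{j-1}}<\eta.$$

Together with $\max_X|a_j|=o(t_j)$, this gives (a) and (b) for late candidates. Condition (c) also holds for late candidates, by continuity, because $\pi_\nu(\cdot,0)=a_\nu<g$ on the compact set $X$. This completes the selection.

Define

$$G(x,t)=\begin{cases}g(x)-Kt,&t\le0,\\ \max\{g(x)-Kt,\ \pi_1(x,t),\dots,\pi_j(x,t)\},&t_j\le t<t_{j-1}.\end{cases}$$

Then (2.10) is clear, and (2.11) follows from (b) and (c). The function $G$ is convex in $x$.

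When $t$ increases through $t_j$, the function $\pi_{j+1}$ leaves the maximum. Since $\pi_{j+1}(\cdot,t_j)=b_j=\pi_j(\cdot,t_j)$, the function $G$ is continuous there. Fix $x$ and let

$$H(t)=\max\{g(x)-Kt,\ \pi_1(x,t),\dots,\pi_j(x,t)\}.$$

Near $t_j$ we have $G(x,\cdot)\ge H$, with equality for $t\ge t_j$. The one-sided $t$-derivatives at $t_j$ therefore satisfy

$$G'_-\le H'_-\le H'_+=G'_+.$$

Since $G(x,\cdot)$ is convex between consecutive $t_j$, it is convex on $(0,\infty)$.

By induction, $\pi_j(\cdot,t)\le g$ for $0\le t\le t_{j-1}$. So $g-Kt\le G(\cdot,t)\le g$ for $t\ge0$, and $G$ is jointly continuous at $t=0$. Finally, $G(x,\cdot)$ lies above the affine function with which it agrees for $t\le0$. Hence it is convex on all of $R$.

**Part 4. A model without a marginal value.** With $\theta=t\in R$ and $\theta^*=0$, let

$$f^i(x,t)=\begin{cases}G_i(x,t)-c_it,&i\in J,\\ g_i(x)-c_it,&i\in I\setminus N,\\ g_i(x)-Mt,&i\in Q\setminus I,\\ g_i(x),&i\in P\setminus Q.\end{cases}$$

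This is an $N$-perturbation. For small $|t|$ we have $F(t)\subset C$, and $\hat x$ is feasible and satisfies the constraints in $Q$ strictly. Hence $P^=(t)=P^=(0)$ and $F^=(t)=C$. So $Z(0)$ is a neighbourhood of $0$.

Let $j$ be odd. Then $x_j\in X_j$, and $g_i(x_j)-Kt_j\le(M-K)t_j\le\beta_it_j$ for $i\in I$. By (2.6), (2.8) and (2.11),

$$f^i(x_j,t_j)\le-\eta t_j+o(t_j)\qquad(i\in I).$$

The other constraints hold at $(x_j,t_j)$, since $x_j\in C$ and $r(x_j)\le Mt_j$. As $0\in I$, we conclude that

$$\tilde f(t_j)\le0\qquad\text{for large odd }j.\tag{2.12}$$

Let $j$ be even, and suppose that some $x\in F(t_j)$ has $f^0(x,t_j)\le t_j/2$. By (2.10) and the choice of $M'$, we have $x\in X_j$. Using (2.11) for $i\in J$ and the subgradient inequality for $i\in I\setminus N$, we get

$$f^i(x,t_j)\ge(\xi_i,x-z)-t_j^2-(\beta_i+3\eta)t_j\qquad(i\in I).$$

Feasibility of $x$, (2.9) and (2.6) now give

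$$f^0(x,t_j)\ge\sum_{i\in I}u_if^i(x,t_j)\ge t_j\Bigl(\frac58-t_j\sum_{i\in I}u_i\Bigr).$$

For large $j$ this exceeds $t_j/2$, a contradiction. Therefore

$$\tilde f(t_j)\ge t_j/2\qquad\text{for large even }j.\tag{2.13}$$

Since $\tilde f(0)=0$, (2.12) and (2.13) show that (iv) fails. ∎

## 3. PROGRAMS WITH THE REFLECTION PROPERTY

We keep the notation and the standing assumption of Section 2.

3.1. **Corollary.** *Let $z\in\operatorname{ri}X$. Formula (2.3) holds on $Y(\theta^*)$, for every $N$-perturbation, in each of the following cases:*

(a) *$N=\emptyset$;*

(b) *the functions $g_i$, $i\in N$, are real analytic near $z$;*

(c) *for some $0<\alpha\le1$ and $c>0$, the functions $g_i$, $i\in N$, have $\alpha$-Hölder gradients near $z$, and $g_0(x)\ge c\operatorname{dist}(x,X)^{1+\alpha}$ for all feasible $x$ near $z$.*

Proof. We verify Property $\mathcal R(N)$ at $z$. In case (a), inequality (2.2) follows from the definition of $U$.

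In the other cases fix $u\in U$. For $i\in N$ put

$$\rho_i(h)=g_i(z+h)-g_i(z)-(\nabla g_i(z),h)\ge0.$$

The function $\bar L(x)=L(x,u;\theta^*)-\sum_Nu_i\rho_i(x-z)$ arises by linearizing the terms indexed by $N$, so it is convex. It has the same value and directional derivatives at $z$ as $L(\cdot,u;\theta^*)$. Hence $\bar L\ge0$ on $C$. For $x=z+h\in C$ it follows that

$$\sum_{i\in N}u_i\rho_i(h)\le L(x,u;\theta^*)\le r(x)\sum_{i\in Q_0}u_i,\tag{3.1}$$

$$\sum_{i\in Q_0}u_ig_i^{z,\lambda}(x)=\bar L(x)-\frac1\lambda\sum_{i\in N}u_i\rho_i(-\lambda h)\ge-\frac1\lambda\sum_{i\in N}u_i\rho_i(-\lambda h).\tag{3.2}$$

*Case* (b). By (3.1) and (3.2), it suffices to find, for each $\rho=\rho_i$, a constant $c_0$ such that

$$\rho(-\lambda h)\le c_0\lambda^2\rho(h)\qquad\text{for all small }h\text{ and }0<\lambda\le1.\tag{3.3}$$

Estimates of this kind are familiar for convex functions of finite type [3]. We give a proof through the ideal of Taylor coefficients, a device that goes back to Bautin.

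Expand $\rho=\sum_{k\ge2}H_k$ into homogeneous polynomials. By Hilbert's basis theorem, there is $d\ge2$ such that $H_2,\dots,H_d$ generate the ideal of all the $H_k$. By homogeneity, each $H_k$ with $k>d$ lies in the ideal generated by the products $h_\nu H_e$, where $1\le\nu\le n$, $2\le e\le d$, and $h_\nu$ are the coordinates of $h$.

Let $\mathcal I$ be the ideal generated by these products in the Noetherian local ring of convergent power series in $(h,s)$. Let $\mathfrak m$ be the maximal ideal of that ring. The series

$$T(h,s)=\sum_{k>d}s^{k-2}H_k(h)$$

belongs to $\mathcal I+\mathfrak m^k$ for every $k$. By Krull's intersection theorem, $\bigcap_k(\mathcal I+\mathfrak m^k)=\mathcal I$, so $T\in\mathcal I$. With $A(h)=\sum_{k=2}^d|H_k(h)|$, there are therefore $c_1$ and $0<\delta\le1$ such that

$$\rho(sh)=\sum_{k=2}^ds^kH_k(h)+s^2T(h,s),\qquad|T(h,s)|\le c_1\|h\|A(h)$$

for $\|h\|,|s|\le\delta$. In particular $\rho(sh)\le c_2s^2A(h)$ there, for a constant $c_2$.

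The function $s\mapsto\rho(sh)$ is nonnegative and nondecreasing on $[0,\delta]$. All norms on the polynomials of degree at most $d$ are equivalent. Hence, for some $c_3>0$,

$$\rho(\delta h)=\max_{0\le s\le\delta}|\rho(sh)|\ge(c_3-c_1\|h\|)A(h).$$

For small $h$ we obtain $\rho(-\lambda\delta h)\le(2c_2/c_3)\lambda^2\rho(\delta h)$. This is (3.3).

*Case* (c). Write $D(x)=\operatorname{dist}(x,X)$. For a sufficiently large constant $\kappa$ and $x\in C$ near $z$, the point $x'=x+\kappa r(x)(\hat x-x)$ is feasible. Both $\|x'-x\|$ and $g_0(x')$ are $O(r(x))$. The growth condition at $x'$ then gives $D(x)^{1+\alpha}=O(r(x))$.

Let $i\in N$ and $u_i>0$. By (3.1), the nonnegative function $\rho_i$ vanishes on $X-z$, and so does its gradient near $0$. Hence $\rho_i(h)=O(D(z+h)^{1+\alpha})$. Near $z\in\operatorname{ri}X$, the function $D$ is the distance to the affine hull of $X$, so $D(z-\lambda h)=\lambda D(z+h)$ for $0<\lambda\le1$. Thus

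$$\rho_i(-\lambda h)/\lambda\le c_4\lambda^\alpha r(z+h)$$

for small $h$ with $z+h\in C$, where $c_4$ does not depend on $\lambda$. Now (3.2) gives (2.2) for small $\lambda$. ∎

Case (b) with $N=Q_0$ covers arbitrary bi-convex perturbations of linear, convex quadratic and convex polynomial programs with a nonempty bounded optimal set. The first example shows that the $\theta$-derivative in (2.3) may then fail to be lower semicontinuous in $x$ at the optimal solution.

3.2. Example. Let $\theta^*=0$ in the model

$$\min\ f^0=\sqrt{x_1^8+\theta^2}+\theta x_1+x_2\qquad\text{s.t.}\quad f^1=x_2^2\le0.$$

It is bi-convex but not jointly convex. Here $g_0=x_1^4+x_2$, $X=\{0\}$ and $Z(0)=R$. Both Slater's condition and quadratic growth fail. The right $\theta$-derivative of $f^0$ at $\theta=0$ equals $x_1$ when $x_1\ne0$, and equals $1$ when $x_1=0$.

Corollary 3.1(b) gives $\tilde f(\theta)=|\theta|+o(|\theta|)$. It gives the same conclusion for *every* continuous bi-convex $f^0$ with $f^0(x,0)=x_1^4+x_2$ and $f^0(0,\theta)=|\theta|$.

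The second example tests the assumptions of the corollary.

3.3. Example. Take $n=1$, no constraints, $X=\{0\}$ and $N=\{0\}$. Then $r=g_0$, and (2.2) reads

$$g_0(-\lambda x)\le\varepsilon\lambda\,g_0(x)\qquad\text{for small }|x|.$$

First let $g_0(x)=x^a$ for $x\ge0$ and $g_0(x)=|x|^b$ for $x\le0$, where $a,b\ge1$. If $a\ne b$, the ratio $g_0(-\lambda x)/g_0(x)$ is unbounded near $0$ for every $\lambda$. If $a=b$, it equals $\lambda^a$. So the property holds exactly when $a=b>1$. In particular it fails for $a=1+\alpha<b$.

Next let $g_0$ be a convex $C^\infty$ function equal to $e^{-1/x}$ for small $x>0$ and to $e^{-1/x^2}$ for small $x<0$. For every $\lambda>0$,

$$\frac{g_0(\lambda s)}{g_0(-s)}=\exp\Bigl(\frac1{s^2}-\frac1{\lambda s}\Bigr)\to\infty\qquad(s\downarrow0),$$

so the property fails again. In each case of failure, Theorem 2.2 supplies a bi-convex perturbation whose optimal value has no right derivative.

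Conclusion. In Corollary 3.1, analyticity cannot be weakened to infinite differentiability, and the growth exponent $1+\alpha$ cannot be increased. This is so even without constraints and with a unique optimal solution. ∎

Comment. If $N=\emptyset$ and the saddle point is unique, (2.3) is the formula of [12, Theorem 2.2]. So Property $Z(\theta^*)$, uniqueness of the nearby multipliers and continuity of the derivatives are not needed there. The case $N=\emptyset$ is in substance Gol'shtein's theorem applied on the fixed set $C$, and the stability argument and upper estimate in Part 1 are standard [2], [5]. Our contribution is the case $N\neq\emptyset$: the lower estimate by reflection, and the converse. Some restriction on the region remains necessary, since [12, Example 2.3] shows that the formula can fail on other regions of stability even for bi-linear models.

In input optimization, a negative right-hand side of (2.3) identifies an improving path in $Y(\theta^*)$ for every bi-convex model, because the upper estimate does not use the reflection property. When the property holds, this test detects every path in $Y(\theta^*)$ with a limiting direction along which an $N$-perturbation improves at a linear rate.
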